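# Shadowing by Lie Brackets and a Generically Complete Stabilizability Test for Continuous-Time Switched Homogeneous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we show that the dynamic programming linear program on a quantized unit sphere correctly detects, for all sufficiently fine discretizations, whether a continuous-time switched system can be stabilized. This holds on an open, full-measure set of switched linear systems and on an open dense set of $C^q$ switched homogeneous systems, $1\le q\le\infty$, for every dimension $n\ge2$ and every number $m\ge2$ of modes. Each system in these sets is either stabilizable or has a polynomial Chetaev certificate that it is not. In the linear case, this gives a decision algorithm that halts almost everywhere. The results come from a shadowing theorem for smooth bracket-generating switched systems on a compact manifold. After an arbitrarily $C^\infty$-small correction of the modes within the Lie algebra they generate, every sufficiently accurate pseudo-trajectory of the original system is followed for all time by a true trajectory.

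**Index Terms**

Switched systems, Stabilizability, Dynamic programming, Homogeneous systems, Chain reachability, Lie brackets

## I. INTRODUCTION

In this paper, we ask when dynamic programming can tell whether a continuous-time (CT) switched homogeneous system is stabilizable. Building on [2] and [3], Rinehart, Dahleh, and Kolmanovsky [1] compute nearly optimal switching laws by sampling the system, quantizing the unit sphere, and solving a linear program. Their guarantees assume that the system is stabilizable, and they raise the question of detecting finiteness of the value function from the computation itself.

The two possible answers are not symmetric. A stabilizable system always has a finite certificate, since finitely many switching signals suffice to contract every state [3]–[5]. The negative answer is harder. In discrete time (DT), stabilizability of switched linear systems is undecidable [5], and it was left open in [6] whether the lower bounds given there converge to the optimal rate. In CT, the related problem of stability under arbitrary switching is undecidable [7]. Minimal Lyapunov exponents of bilinear systems can be approximated by discounted problems [8], but such a limit does not by itself certify non-stabilizability.

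The difficulty is that a discretization computes with pseudo-trajectories, whose small errors can carry them across a barrier that no true trajectory crosses. Colonius and Kliemann [9], [10] proved that true and pseudo-trajectories give the same spectra for all but countably many sizes of the control range, *provided that an inner-pair condition holds*. This condition asks that trajectories enter the interior of the reachable set once the range is enlarged. It is known in special cases [11], but it can fail along singular trajectories for every enlargement (Example 1). On surfaces, generic control systems are structurally stable [12]. For a single diffeomorphism, the corresponding tool is the connecting lemma for pseudo-orbits [13], which is a $C^1$ result.

We show that the inner-pair condition can be replaced by the bracket-generating condition, which is generic, if one perturbs the modes by their Lie brackets as well. The perturbation is given by universal Lie polynomials, so it is small in $C^\infty$ and it keeps linear modes linear. Our results are the following.

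- For a smooth bracket-generating system on a compact manifold, the perturbed system shadows all sufficiently accurate pseudo-trajectories, together with their costs (Theorem 2).
- For almost every switched linear system, and for a residual set of switched homogeneous systems, pseudo-trajectories do not improve the optimal rate (Theorem 3).
- On an open dense set of systems, of full measure in the linear case, the program of [1] gives the right answer, and either answer has a finite certificate (Theorems 4 and 5).

Free nilpotent groups are a standard tool in controllability [14], and highly oscillatory inputs are known to produce bracket motions in driftless systems [15]. Here the inputs are bounded and time cannot be reversed, so some bracket directions are available with one sign only. The new ingredient is an exact Gaussian identity that determines a correction making all of them available at once. Its coordinate-by-coordinate construction is in the spirit of forwarding designs [16]. The smoothing in the appendix is a familiar converse-theorem argument; compare [17].

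## II. SWITCHED HOMOGENEOUS SYSTEMS AND THEIR RATES

### A. Notation and Assumptions

A mode of degree $d_i$ becomes a mode of degree one, with the same paths, when it is multiplied by $\|x\|^{1-d_i}$ [1], [3]. We therefore consider

$$\dot x(t)=f_{i(t)}(x(t)),\qquad x\in\mathbb R^n,\quad i(t)\in\{1,\dots,m\},\tag{1}$$

where $n,m\ge2$ and each $f_i$ is positively homogeneous of degree one. With $\theta=x/\|x\|$ and $r=\log\|x\|$, the system reads

$$\dot\theta=F_i(\theta),\qquad \dot r=c_i(\theta).\tag{2}$$

Thus $f_i=F_i+c_i\partial_r$ is a vector field on $M\times\mathbb R$, where $M=S^{n-1}$. Smooth fields of this form are closed under Lie brackets. Definitions 1 and 2 and Theorem 2 apply to (2) on any compact Riemannian manifold $M$ without boundary.

We use two classes of systems $f=(f_1,\dots,f_m)$:

- $\mathcal L\cong\mathbb R^{mn^2}$, the systems with linear modes;
- $\mathcal H^q$, $1\le q\le\infty$, the systems with $F_i$ and $c_i$ of class $C^q$, in the $C^q$ topology.

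*Definition 1:* A $C^\infty$ system is **bracket generating of step $N$** if the iterated brackets of $F_1,\dots,F_m$ of length at most $N$ span every tangent space of $M$.

Bracket-generating systems are dense in $\mathcal H^q$ [18]. The Lie algebra $\mathfrak{sl}_n$ is generated by two matrices [19], and hence so is $\mathfrak{gl}_n$. It follows that every system in $\mathcal L$ outside a proper algebraic subset is bracket generating of step $n^2$.

A *relaxed control* is a measurable function $u(t)$ with values in the probability simplex of $\mathbb R^m$. We write $F_u=\sum_iu_iF_i$, and similarly for other families indexed by the modes.

*Definition 2:* For $\epsilon\ge0$, an **$\epsilon$-trajectory** is a Lipschitz curve $\theta(t)$ and a relaxed control $u$ with $\|\dot\theta-F_u(\theta)\|\le\epsilon$ almost everywhere. Its **cost** is $r(t)=\int_0^tc_u(\theta)\,ds$. A **switched trajectory** is a $0$-trajectory that uses one mode at a time and switches finitely often on bounded intervals.

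By the chattering lemma, every $0$-trajectory on a bounded interval is a uniform limit of switched trajectories with the same initial point.

### B. The Optimal Rate and the Chain Rate

Let $C^\epsilon_T(\theta)$ be the infimum of $r(T)$ over the $\epsilon$-trajectories starting at $\theta$. By subadditivity, we may define

$$\lambda^\epsilon(f)=\lim_{T\to\infty}\frac1T\sup_\theta C_T^\epsilon(\theta)=\inf_{T>0}\frac1T\sup_\theta C^\epsilon_T(\theta).$$

The *optimal rate* is $\lambda=\lambda^0$, and the *chain rate* is $\lambda_c=\sup_{\epsilon>0}\lambda^\epsilon=\lim_{\epsilon\downarrow0}\lambda^\epsilon$. Clearly $\lambda_c\le\lambda$. Adding $ax$ to every mode adds $a$ to both rates.

We call (1) *stabilizable* if every state can be driven asymptotically to the origin by switching. The value function of [1] is the infimum of $\int_0^\infty\|x\|^2dt$ plus a cost $K_{ij}\|x\|^2\ge0$ for each switch from $i$ to $j$.

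*Proposition 1:* In each of the classes $\mathcal L$ and $\mathcal H^q$:

(a) $\lambda$ is upper semicontinuous and $\lambda_c$ is lower semicontinuous.

(b) If $\lambda^\epsilon\ge a$, then there is a $\theta_0$ such that every $\epsilon$-trajectory from $\theta_0$ satisfies $r(t)\ge at$ for all $t$.

(c) The system is stabilizable if and only if $\lambda<0$, and if and only if its value function is bounded on $S^{n-1}$.

*Proof:* (a) By Gronwall's inequality, $\sup_\theta C^0_T$ is continuous in $f$, so $\lambda$ is an infimum of continuous functions. If $g$ is uniformly $\eta$-close to $f$, then $\eta$-trajectories of $g$ are $2\eta$-trajectories of $f$. Hence $\lambda_c(g)\ge\lambda^{2\eta}(f)-\eta$, which proves the second claim.

(b) Suppose that from each point some $\epsilon$-trajectory has $r(t)<at$ at some time. Write it as $\dot\theta=F_u(\theta)+(I-\theta\theta^\top)e(t)$ with $\|e\|\le\epsilon$. The same $u$ and $e$ work from all nearby points. By compactness, there are $\kappa,T>0$ such that from each point one can achieve $r(t)\le at-\kappa$ at a time $t\le T$. Concatenation gives $\lambda^\epsilon\le a-\kappa/T$, a contradiction.

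(c) If $\lambda<0$, chattering and compactness give finitely many switching signals, one of which halves the norm of any given state. Repeating them stabilizes the system, and the cost is bounded by a geometric series. If $\lambda\ge0$, part (b) gives a state whose norm never falls below its initial value. ■

## III. A SUBSTITUTION IN THE FREE NILPOTENT GROUP

This section is algebraic and does not involve a particular system.

### A. Notation

Let $\mathfrak g$ be the free nilpotent Lie algebra of step $N$ on generators $Y_1,\dots,Y_m$, and let $G$ be its simply connected group. Choose a basis $Z_1,\dots,Z_D$ of iterated brackets, ordered by length, with $Z_j=Y_j$ for $j\le m$. Exponential coordinates $z$ identify $G$ with $\mathbb R^D$, and Lebesgue measure is invariant under left and right translations.

For $V\in\mathfrak g$, define the vector fields

$$V^{\mathsf L}\psi(\gamma)=\tfrac{d}{dt}\psi(\gamma e^{tV})\big|_{t=0},\qquad V^{\mathsf R}\psi(\gamma)=\tfrac{d}{dt}\psi(e^{tV}\gamma)\big|_{t=0}.$$

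By the Baker–Campbell–Hausdorff formula, both have the following *triangular form*. The $l$th component equals $V_l$ plus a polynomial in $z_1,\dots,z_{l-1}$ that vanishes at $0$ and depends linearly on $V$. In particular, both fields are divergence free. Discarding the coordinates after the $l$th gives a quotient group $G_l=\mathbb R^l$, on which we use the same notation.

Let $\mathcal S\subset G$ be the set of finite products of elements $e^{tY_j}$ with $t\ge0$. It is a $\sigma$-compact semigroup with nonempty interior [20]. It is invariant under the dilations of $G$, the automorphisms that send each $Y_j$ to $sY_j$ for some $s>0$.

Finally, fix an invertible $m\times m$ matrix $\Pi=(\pi_{ij})$ with positive entries and unit row sums. Such matrices exist arbitrarily close to the identity.

### B. A Gaussian Identity

*Proposition 2:* On $G_l$, $l\ge m$, each coordinate derivative can be written as

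$$\partial_s=\sum_{j=1}^mY_j^{\mathsf L}\circ D_{sj},\tag{3}$$

where the $D_{sj}$ are differential operators whose coefficients are polynomials independent of $z_l$.

*Proof:* By the triangular form, $\partial_s=\sum_pA_{ps}Z_p^{\mathsf L}$ with polynomials $A_{ps}$ independent of $z_l$. Taking divergences gives $\sum_pZ_p^{\mathsf L}A_{ps}=0$, so $\partial_s\psi=\sum_pZ_p^{\mathsf L}(A_{ps}\psi)$. Each $Z_p^{\mathsf L}$ is a noncommutative polynomial in the $Y_j^{\mathsf L}$ without constant term. Group its monomials by their leftmost factor. ■

Let $\Lambda$ be a large parameter. Given integers $a_1,\dots,a_D\ge0$, put $\zeta_l=\Lambda^{-a_l}z_l$. Let $\mu_l$ be the probability density on $G_l$ under which $\zeta_1,\dots,\zeta_l$ are independent standard Gaussians, and let $\mu=\mu_D$. Let $\mathcal P_l$ denote the polynomials in $z_1,\dots,z_l,\Lambda,\Lambda^{-1}$.

*Proposition 3:* There are integers $a_l\ge0$ and elements

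$$X_i=\sum_j\pi_{ij}Y_j+\sum_{l>m}\xi_{il}Z_l,\tag{4}$$

with $\xi_{il}$ polynomial in $\Lambda$ and $\Lambda^{-1}$, such that

$$X_i^{\mathsf R}\mu=\sum_{j=1}^mY_j^{\mathsf L}(P_{ij}\mu),\qquad i=1,\dots,m.\tag{5}$$

Here $P_{ij}-\pi_{ij}$ is $\Lambda^{-1}$ times a polynomial in $\zeta$ and $\Lambda^{-1}$.

*Proof:* We prove the statement on $G_l$ by induction on $l$. The group $G_m$ is abelian, and we take $a_1=\dots=a_m=0$ and $P_{ij}=\pi_{ij}$.

Assume the statement on $G_l$. Write $\mu_{l+1}=\mu_l\rho$, where $\rho(z_{l+1})$ is the Gaussian density of width $\Lambda^{a_{l+1}}$ and $a_{l+1}$ is still to be chosen. On $G_{l+1}$, the field $Y_j^{\mathsf L}$ gains a term $\alpha_j\partial_{l+1}$. The field $(X_i+\xi Z_{l+1})^{\mathsf R}$ is the old field $X_i^{\mathsf R}$ plus $(\beta_i+\xi)\partial_{l+1}$. Here $\alpha_j,\beta_i\in\mathcal P_l$. The induction hypothesis gives

$$(X_i+\xi Z_{l+1})^{\mathsf R}\mu_{l+1}-\sum_jY_j^{\mathsf L}(P_{ij}\mu_{l+1})=\varphi_i\,\mu_l\,\rho',\tag{6}$$

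where $\varphi_i=\beta_i+\xi-\sum_j\alpha_jP_{ij}$.

Choose $\xi=\xi_{i,l+1}$ so that $\int\varphi_i\mu_l=0$. This choice is polynomial in $\Lambda$ and $\Lambda^{-1}$. The Hermite expansion of $\varphi_i$ in $\zeta_1,\dots,\zeta_l$ then has no constant term. Therefore

$$\varphi_i\mu_l=\sum_{s\le l}\partial_s(\varphi_{is}\mu_l)\quad\text{for some }\varphi_{is}\in\mathcal P_l.$$

By (3) on $G_{l+1}$, the right side of (6) equals $\sum_jY_j^{\mathsf L}q_{ij}$, where

$$q_{ij}=\sum_{s\le l}D_{sj}(\varphi_{is}\mu_l\rho')=\sum_{k\ge1}Q_{ijk}\,\mu_l\,\rho^{(k)}.$$

The last sum is finite, and the $Q_{ijk}\in\mathcal P_l$ do not depend on $a_{l+1}$.

Now $\rho^{(k)}/\rho$ is $\Lambda^{-ka_{l+1}}$ times a polynomial in $\zeta_{l+1}$, and only $k\ge1$ occurs. So if $a_{l+1}$ is large enough, $q_{ij}/\mu_{l+1}$ is $\Lambda^{-1}$ times a polynomial in $\zeta$ and $\Lambda^{-1}$. Adding it to $P_{ij}$ completes the induction. ■

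*Remark 1:* Identity (5) describes a tracker. A reference point $E\in G$ moves with velocity $X_i$, and a follower at $E\gamma$ moves with velocity $\sum_jP_{ij}(\gamma)Y_j$. The offset $\gamma$ keeps the law $\mu$, whichever mode the reference uses. The weights $P_{ij}$ are positive except on a set of very small probability.

### C. Trajectories End in the Interior

For a relaxed control $u$, let $E_u(t)\in G$ solve $\dot E=X_{u(t)}^{\mathsf L}(E)$, starting at the identity.

*Theorem 1:* There are elements $X_i$ of the form (4), a time $\tau>0$, and a neighborhood $\mathcal W$ of $0$ in $\mathfrak g$ such that

$$E_u(\tau)e^w\in\mathcal S$$

for every relaxed control $u$ and every $w\in\mathcal W$.

*Proof:* Take the $X_i$ of Proposition 3. We call a quantity *negligible* if it is $O(\Lambda^{-k})$ for every $k$. All estimates below are uniform in the control. Define the smooth function

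$$H(E)=\int_G\mathbf 1_{\mathcal S}(E\gamma)\,\mu(\gamma)\,d\gamma=\int_{\mathcal S}\mu(E^{-1}\gamma)\,d\gamma.$$

*Step 1: $H$ is almost monotone, even with a small extra input.* Each $Z_s^{\mathsf R}$ is divergence free and has polynomial coefficients. So (3) gives $Z_s^{\mathsf R}\mu=\sum_jY_j^{\mathsf L}(Q_{sj}\mu)$ for some $Q_{sj}\in\mathcal P_D$. Combining this with (5), we find an integer $b$ such that, whenever $W\in\mathfrak g$ and $\|W\|\le\Lambda^{-b}$,

$$(X_u+W)^{\mathsf R}\mu=\sum_jY_j^{\mathsf L}(P_j\mu).$$

Here $P_j-\sum_iu_i\pi_{ij}$ is a polynomial in $\zeta$ with coefficients $O(\Lambda^{-1})$ and degree at most some fixed $d\ge1$.

Let $\kappa=1/(2d)$. Let $\chi=\chi_0(\zeta/\Lambda^\kappa)$, where $\chi_0\ge0$ is smooth, equals one on the unit ball, and vanishes outside the ball of radius two. For large $\Lambda$, we have $\chi P_j\ge0$, because the entries of $\Pi$ are positive. By the Gaussian tail bound, the $L^1$ norm of $Y_j^{\mathsf L}((1-\chi)P_j\mu)$ is negligible.

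If $p\ge0$ is smooth and compactly supported, then $t\mapsto\int\mathbf 1_{\mathcal S}(E\gamma e^{tY_j})p(\gamma)d\gamma$ is nondecreasing, since $\mathcal Se^{tY_j}\subset\mathcal S$ for $t\ge0$. Changing variables and differentiating gives $-\int\mathbf 1_{\mathcal S}(E\gamma)\,Y_j^{\mathsf L}p\,d\gamma\ge0$. Apply this with $p=\chi P_j\mu$. We obtain

$$(X_u+W)^{\mathsf L}H(E)=-\sum_j\int\mathbf 1_{\mathcal S}(E\gamma)\,Y_j^{\mathsf L}(P_j\mu)\,d\gamma\ \ge\ -\eta\tag{7}$$

for all $E\in G$, where $\eta$ is negligible.

*Step 2: a starting point where $H$ is nearly one.* Fix an interior point of $\mathcal S$, and let $e_0$ be its image under the dilation by a sufficiently large fixed power of $\Lambda$. By dilation invariance, $e_0\gamma\in\mathcal S$ whenever $\|\zeta(\gamma)\|\le\Lambda$. Hence $1-H(e_0)$ is negligible, and the coordinates of $e_0$ are bounded by a power of $\Lambda$.

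*Step 3: merging with $E_u$ in polynomial time.* Let $\tilde E$ solve $\dot{\tilde E}=(X_u+W)^{\mathsf L}(\tilde E)$ with $\tilde E(0)=e_0$, and write $\tilde E=E_ue$. Then

$$\dot e=X_u^{\mathsf L}(e)-X_u^{\mathsf R}(e)+W^{\mathsf L}(e),\qquad e(0)=e_0.$$

We bring the coordinates of $e$ to zero in order. Suppose that the first $l-1$ are zero, and take $W$ to be a multiple of $Z_l$ of norm $\Lambda^{-b}$. By the triangular form, the first $l-1$ coordinates stay zero, and the $l$th moves at a speed of order $\Lambda^{-b}$ in the direction we choose. If the coordinates were bounded by a power of $\Lambda$, this phase lasts at most a power of $\Lambda$. By the triangular form again, the remaining coordinates are still bounded by a power of $\Lambda$ at its end.

After $D$ phases, $e$ is the identity, and we set $W=0$. So there is an exponent $b'$, independent of $u$, such that $\tilde E(\tau)=E_u(\tau)$ at $\tau=\Lambda^{b'}$.

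*Step 4: conclusion.* By (7),

$$1-H(E_u(\tau))\le1-H(e_0)+\tau\eta,$$

which is negligible. Fix an open ball $B\subset\mathcal S$. The $\mu$-measure of $B^{-1}$ is at least a positive constant times $\Lambda^{-\sum_la_l}$. Now fix $\Lambda$ so large that this exceeds $1-H(E_u(\tau))$ for all $u$. Then some $\gamma\in B^{-1}$ satisfies $E_u(\tau)\gamma\in\mathcal S$. Consequently

$$E_u(\tau)\in\mathcal SB\subset\operatorname{int}\mathcal S.$$

The set of all $E_u(\tau)$ is compact, by weak compactness of the relaxed controls. This gives the uniform neighborhood $\mathcal W$. ■

## IV. SHADOWING AND THE EQUALITY OF THE RATES

### A. Shadowing of Pseudo-Trajectories

Since $\Pi$ is invertible, $Y_i\mapsto X_i$ extends to an automorphism of $\mathfrak g$. Every element of $\mathfrak g$ is therefore a unique Lie polynomial of degree at most $N$ in $X_1,\dots,X_m$. In particular, $Y_j=\Phi_j(X_1,\dots,X_m)$, and the linear part of $\Phi$ is $\Pi^{-1}$. The $\Phi_j$ depend only on $m$, $N$, and $\Pi$.

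For a smooth system $f$ and $h>0$, define the *corrected system*

$$g^h_j=h^{-1}\Phi_j(hf_1,\dots,hf_m).\tag{8}$$

Its modes lie in the Lie algebra generated by those of $f$, and $g^h\to\Pi^{-1}f$ in $C^\infty$ as $h\to0$. By choosing first $\Pi$ and then $h$, we can make $g^h$ as close to $f$ as we wish.

*Theorem 2 (Shadowing):* Let $f$ be bracket generating of step $N$ on a compact manifold $M$. There is a constant $C$ such that the following holds for all small $h$. For every $h^N$-trajectory $(\theta,r)$ of $f$ on $[0,\infty)$, there are a switched trajectory $(\tilde\theta,\tilde r)$ of $g^h$ with $\tilde\theta(0)=\theta(0)$ and a time change $\sigma$ with $\sigma(0)=0$ and $|\dot\sigma-1|\le Ch^N$, such that for all $t\ge0$

$$\operatorname{dist}\big(\tilde\theta(\sigma(t)),\theta(t)\big)\le Ch,\qquad|\tilde r(\sigma(t))-r(t)|\le C(h+h^Nt).$$

*Proof:* For $V\in\mathfrak g$, let $V[hf]$ be the field on $M\times\mathbb R$ obtained by substituting $hf_i$ for $X_i$. Thus $X_i[hf]=hf_i$ and $Y_j[hf]=hg_j^h$.

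We first recall the Chen–Fliess expansion. Let $V(s)$ be a curve in $\mathfrak g$, let $E$ be the endpoint of $\dot E=V^{\mathsf L}(E)$ from the identity, and let $\dot x=V(s)[hf](x)$. View $E$ as a noncommutative polynomial in the $X_i$, truncated at degree $N$. Let $\psi$ be $r$ or a coordinate of an embedding of $M$. Iterating

$$\psi(x(s))=\psi(x(0))+\int_0^s(V[hf]\psi)(x)\,ds'$$

shows that the final value of $\psi(x)$ is $(E[hf]\psi)(x(0))+O(h^{N+1})$. Consequently:

(∗) Two curves $V$ with the same endpoint in $G$ lead from the same point of $M\times\mathbb R$ to points at distance at most $C_0h^{N+1}$. The constant $C_0$ depends only on $f$ and on a bound for $\int\|V\|$.

Let $\ell:G\to\mathbb R$ be the homomorphism $z_1+\dots+z_m$. It gives the total duration of any product of elements $e^{tY_j}$. Since $\Pi$ has unit row sums, $\ell(E_u(\tau))=\tau$. Shrink $\mathcal W$ so that it is bounded and $|\ell(e^w)|\le1$ on it. All the curves used below then obey a common bound, which fixes $C_0$.

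Put $\theta_k=\theta(k\tau h)$ and $K=C_0+1$. We construct points $y_k$ with $y_0=\theta_0$ and $\operatorname{dist}(y_k,\theta_k)\le Kh^{N+1}$.

Given $y_k$, let $u$ be the control of the pseudo-trajectory on $[k\tau h,(k+1)\tau h]$, rescaled to $[0,\tau]$. Run the curve $X_{u(s)}$ from $y_k$, which produces an exact relaxed trajectory of $f$. By Gronwall's inequality, its endpoint $y'$ is within $O(h^{N+1})$ of $\theta_{k+1}$. Its cost is within $O(h^{N+1})$ of the cost of the pseudo-trajectory on this interval.

Let $B_l$ be a basis of $\mathfrak g$ consisting of iterated brackets of the $X_i$, with lengths $n_l\le N$. By the bracket-generating condition and compactness, the tangent vector at $y'$ whose geodesic reaches $\theta_{k+1}$ at time one is the $M$-component of $\sum_l\omega_lB_l[f]$, with $\omega_l=O(h^{N+1})$. Set

$$w=\sum_lh^{-n_l}\omega_lB_l.$$

Then $w=O(h)$, so $w\in\mathcal W$ for small $h$. Also $\ell(e^w)=O(h^N)$, since only brackets of length one contribute to it. The field $w[hf]=\sum_l\omega_lB_l[f]$ has $C^1$ norm $O(h^{N+1})$. Its time-one flow takes $y'$ to within $O(h^{2N+2})$ of $\theta_{k+1}$ and changes $r$ by $O(h^{N+1})$.

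By Theorem 1, $E_u(\tau)e^w$ is a finite product of elements $e^{tY_j}$ with $t\ge0$. This product defines a switched trajectory of $g^h$ from $y_k$, of duration

$$h\big(\tau+\ell(e^w)\big)=\tau h+O(h^{N+1}).$$

Let $y_{k+1}$ be its endpoint. By (∗), for small $h$,

$$\operatorname{dist}(y_{k+1},\theta_{k+1})\le C_0h^{N+1}+O(h^{2N+2})\le Kh^{N+1}.$$

Its cost differs from that of the pseudo-trajectory on this interval by $O(h^{N+1})$. All constants are independent of $k$ and of the pseudo-trajectory, so the induction continues indefinitely.

Let $\sigma$ map the $k$th interval affinely onto the $k$th constructed piece. Within one interval, positions and costs change by $O(h)$. Summing the cost errors completes the proof. ■

*Remark 2:* Theorem 2 also applies to safety. Suppose that $f$ is bracket generating, and that an open set $U\subset M$ is unreachable from $\theta$ for every system near $f$. Then, for each compact subset of $U$, all sufficiently accurate pseudo-trajectories of $f$ from $\theta$ avoid it.

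### B. Generic Equality of the Rates

*Theorem 3:* Let $\mathcal C$ be $\mathcal L$ or $\mathcal H^q$.

(a) If $f\in\mathcal C$ is bracket generating, then $\lambda_c(f)=\liminf_{g\to f,\ g\in\mathcal C}\lambda(g)$.

(b) The equality $\lambda=\lambda_c$ holds on a residual subset of $\mathcal C$.

(c) The equality $\lambda=\lambda_c$ holds Lebesgue-almost everywhere in $\mathcal L$.

*Proof:* (a) Apply Theorem 2 to nearly optimal $h^N$-trajectories on $[0,T]$. Trimming or extending the shadowing trajectory to duration $T$ changes its cost by $O(h^NT)$. Letting $T\to\infty$ gives

$$\lambda(g^h)\le\lambda^{h^N}(f)+O(h^N)\le\lambda_c(f)+O(h^N).\tag{9}$$

The systems $g^h$ belong to $\mathcal C$ and can be taken arbitrarily close to $f$, so the lower limit is at most $\lambda_c(f)$. The reverse inequality follows from $\lambda\ge\lambda_c$ and Proposition 1(a).

(b) For $\beta>0$, the set $\{\lambda-\lambda_c<\beta\}$ is open by Proposition 1(a). By (a) and the lower semicontinuity of $\lambda_c$, it meets every neighborhood of every bracket-generating system. Hence it is dense. Intersect these sets over $\beta=1/k$.

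(c) Take $N=n^2$ and fix $\Pi$. The map $\Gamma_h:f\mapsto g^h$ is a polynomial map of $\mathcal L$. As $h\to0$, it converges in $C^1$ on bounded sets to the invertible linear map $f\mapsto\Pi^{-1}f$. So, on any fixed ball and for small $h$, it is injective with Jacobian bounded away from zero.

The function $\lambda$ is Borel and locally bounded. Approximating it in $L^1_{\rm loc}$ by continuous functions shows that $\lambda\circ\Gamma_h\to\lambda\circ\Pi^{-1}$ in $L^1_{\rm loc}$. A subsequence converges almost everywhere. Since (9) holds for almost every $f$, we obtain

$$\lambda(\Pi^{-1}f)\le\lambda_c(f)\quad\text{for almost every }f.$$

Let $\Pi\to I$ along a sequence. The same argument gives $\lambda\le\lambda_c$ almost everywhere. ■

By Proposition 1(a), $\lambda$ is continuous wherever it equals $\lambda_c$. In particular, the optimal rate of a switched linear system is continuous at almost every tuple of matrices.

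## V. APPLICATION TO THE CONTROL OF SWITCHED HOMOGENEOUS SYSTEMS

We now apply Theorem 3 to the computation in [1]. Let $\mathcal C$ be $\mathcal L$ or $\mathcal H^q$, and define

$$\mathcal D=\{f\in\mathcal C:\lambda(f)<0\}\cup\{f\in\mathcal C:\lambda_c(f)>0\}.$$

*Corollary 1:* The set $\mathcal D$ is open and dense in $\mathcal C$. If $\mathcal C=\mathcal L$, its complement has measure zero.

*Proof:* Openness is Proposition 1(a). The set $\mathcal D$ contains every system with $\lambda=\lambda_c\ne0$. Adding $ax$ to all modes shifts both rates by $a$, so density follows from Theorem 3(b). In $\mathcal L$, each line in this direction meets $\{\lambda=0\}$ once. That set is therefore null by Fubini's theorem, and Theorem 3(c) applies. ■

### A. The Linear Program on the Quantized Sphere

Let $\phi_i$ be the flow of $f_i$ over a sampling period $T_0\le1$. Let $\hat S\subset S^{n-1}$ be a finite $\delta$-net, and let $\Theta(x)$ be a point of $\hat S$ nearest to $x/\|x\|$. The program of [1] is

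$$\begin{aligned}&\max\sum_{i,\ \theta\in\hat S}V_i(\theta)\quad\text{subject to}\\&V_i(\theta)\le\|\phi_i(\theta)\|^2\,V_j\big(\Theta(\phi_i(\theta))\big)+T_0+K_{ij}\quad\text{for all }i,j\text{ and }\theta\in\hat S.\end{aligned}\tag{10}$$

Associate with it the graph on the nodes $(\theta,i)$ that has an edge of weight $\log\|\phi_i(\theta)\|$ from $(\theta,i)$ to each $(\Theta(\phi_i(\theta)),j)$. For each node, take the least mean weight of a cycle reachable from it. Let $T_0\hat\lambda$ be the maximum of these numbers. Equivalently, $T_0\hat\lambda$ is the asymptotic weight per edge of an optimal path from the worst node.

*Proposition 4:* Program (10) is bounded if and only if $\hat\lambda<0$. Moreover, as $T_0\to0$ and $\delta/T_0\to0$,

$$\lambda_c\le\liminf\hat\lambda\le\limsup\hat\lambda\le\lambda.$$

*Proof:* If $\hat\lambda<0$, every node leads to a negative cycle. Composing the constraints around the cycle, and along a path to it, bounds every variable from above.

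If $\hat\lambda\ge0$, there is a node from which no negative cycle is reachable. Let $p$ be the shortest-path distance from that node. Set $V=se^{-2p}$ on the reachable nodes and $V=0$ elsewhere. This is feasible for every $s>0$, so the program is unbounded.

For the first inequality, take a path in the graph and spread each quantization jump over its sampling interval. This produces a $C\delta/T_0$-trajectory, whose cost per unit time differs from that of the path by at most $C\delta$. One more jump of size $\delta$ allows any initial point. Hence $\lambda^{C\delta/T_0}\le\hat\lambda+C\delta$.

For the last inequality, fix $\beta>0$. There are a time $T$ and finitely many switching signals such that, from every $\theta$, one of them gives $r(T)<(\lambda+\beta)T$. Round their switching times to multiples of $T_0$, and impose any given mode on the first interval. By Gronwall's inequality, these changes and the quantization alter the cost by $O(T_0+\delta/T_0)$. So every node starts a path of $\lfloor T/T_0\rfloor$ edges with weight at most $(\lambda+\beta)T+o(1)$. Concatenating such paths gives $\limsup\hat\lambda\le\lambda+\beta$. ■

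The main conclusion about (10) follows from Proposition 4, Proposition 1(c), and Theorem 3.

*Theorem 4 (Completeness of the linear program):* Let $f\in\mathcal D$. For all sufficiently small $T_0$ and $\delta/T_0$, program (10) is bounded if and only if (1) is stabilizable. Moreover, $\hat\lambda\to\lambda$ for almost every system in $\mathcal L$ and for a residual set of systems in $\mathcal H^q$.

### B. Certificates and Decidability

Theorem 4 does not say how fine the discretization must be. A stopping rule needs a certificate for the negative answer.

*Definition 3:* A **Chetaev pair** consists of smooth functions $p,v$ on $S^{n-1}$ such that $p$ is positive somewhere and, for every mode $i$,

$$F_ip>0\ \text{ on }\{p=0\},\qquad F_iv+c_i>0\ \text{ on }\{p\ge0\}.$$

No switching law can leave the cone over $\{p\ge0\}$, and inside it $\|x\|e^{v(\theta)}$ grows exponentially. By Proposition A.1 in the appendix, a Chetaev pair exists if and only if $\lambda_c>0$. It can then be chosen to consist of polynomials with rational coefficients.

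*Theorem 5:*

(a) Every system in $\mathcal D$ is either stabilizable or has a rational polynomial Chetaev pair, and not both.

(b) A bracket-generating system in $\mathcal C$ has a Chetaev pair if and only if it has a neighborhood in $\mathcal C$ containing no stabilizable system.

(c) There is an algorithm that reads the matrices of a system in $\mathcal L$ to any requested accuracy, never errs about stabilizability, and halts exactly on $\mathcal D$. No correct algorithm with this kind of input halts on a bracket-generating system outside $\mathcal D$.

*Proof:* Part (a) follows from Propositions 1(c) and A.1.

(b) If $\lambda_c(f)>0$, then $\lambda\ge\lambda_c>0$ near $f$. If $\lambda_c(f)\le0$, Theorem 3(a) gives systems arbitrarily close to $f$ whose optimal rates are below any positive number. Subtracting a small multiple of $x$ from their modes makes them stabilizable.

(c) Enumerate two kinds of candidates in parallel. The first is a finite list of switching signals with rational switching and final times. It is accepted if every unit vector is strictly contracted by some signal in the list. The second is a pair of rational polynomials. It is accepted if $p$ is positive somewhere and if $\max(|p|,F_ip)$ and $\max(-p,F_iv+c_i)$ are positive on the sphere for all $i$.

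These are strict inequalities for computable functions with computable Lipschitz bounds on a compact set. When true, they are verified on a sufficiently fine grid. A candidate of the first kind is eventually accepted exactly when $\lambda<0$, and one of the second kind exactly when $\lambda_c>0$.

A halting computation reads its input to finite accuracy, so its answer must be valid on a neighborhood of that input. A bracket-generating system outside $\mathcal D$ is not stabilizable, but by (b) it is a limit of stabilizable systems. ■

Running the algorithm in parallel on the shifted matrices $A_i-aI$, for rational $a$, computes $\lambda$ with certified upper and lower bounds whenever $\lambda=\lambda_c$. This covers almost every switched linear system.

## VI. EXAMPLES

*Example 1 (Brackets are needed):* On the torus, let

$$F_\pm=\pm\partial_x+a\,\partial_y,\qquad a=(1-\cos x)\cos y+\sin x\sin^2y.$$

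This system is bracket generating, because $(\partial_xa)^2+(\partial_x^2a)^2=\cos^2y+\sin^4y>0$. Since $a=0$ on $x=0$, pseudo-trajectories of any accuracy connect any two points.

However, $a\ge0$ on $y=0$ and $a\le0$ on $y=\pi$. So the band $0\le y\le\pi$ is invariant for the fields $u\partial_x+a\partial_y$, however large the range of $u$ is. Subtracting a small positive multiple of the length-three bracket $(\partial_x^2a)\partial_y$ from both modes opens the band at $(0,0)$.

*Example 2 (The exceptional set is not empty):* Let

$$A_1=\begin{bmatrix}-1&0\\0&3\end{bmatrix},\qquad A_2=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad A_3=\begin{bmatrix}1&0\\1&1\end{bmatrix}.$$

The angular fields have no common zero, so the system is bracket generating. The positive quadrant is invariant and $\dot x_2\ge x_2$ in it, so $\lambda\ge1$. Mode 2 brings every direction arbitrarily close to the first axis. A pseudo-trajectory can therefore reach that axis and stay on it in mode 1, which gives $\lambda_c\le-1$.

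*Example 3 (Continuous time is needed):* Consider the DT system with modes $A_1=\operatorname{diag}(1/2,8)$ and $A_2$ equal to twice the rotation by $\pi/2$. For every nearby pair, the second mode acts on directions as a conjugate of a rotation. Pseudo-orbits of any accuracy can then reach the contracting eigendirection of the first mode, so the DT chain rate is negative.

On the other hand, [6, Theorem 2] bounds the best decay factor of invertible DT linear modes from below by $(\sum_i|\det A_i|^{-1})^{-1/n}$, which is close to $\sqrt2$ here. Thus the DT analogue of Theorem 3 fails on an open set.

## VII. CONCLUSIONS AND FUTURE WORK

In this paper, we showed that a smooth bracket-generating switched system can shadow its own pseudo-trajectories after an arbitrarily small correction within the Lie algebra of its modes. As a result, the linear program on the quantized sphere is a complete stabilizability test for almost every CT switched linear system and for an open dense set of CT switched homogeneous systems. In the linear case, both answers can be certified in finite time on an open set of full measure.

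We have not bounded the running time of the test or the degree of the Chetaev pair. It would be useful to bound both in terms of the distance from the system to the complement of $\mathcal D$.

## APPENDIX: EXISTENCE OF CHETAEV PAIRS

*Proposition A.1:* A system in $\mathcal H^1$ has a Chetaev pair if and only if $\lambda_c>0$. In that case, it has one consisting of polynomials with rational coefficients.

*Proof:* Suppose that $(p,v)$ is a Chetaev pair. For small $\epsilon$, its inequalities hold with a uniform margin when $F_i$ is perturbed by at most $\epsilon$. So $\epsilon$-trajectories cannot leave $\{p\ge0\}$, and there $r+v(\theta)$ grows at a fixed positive rate. Hence $\lambda^\epsilon>0$.

Conversely, choose $\epsilon,a>0$ with $\lambda^{3\epsilon}\ge a$, and take $\theta_0$ from Proposition 1(b). Let $A$ be the set of points reached from $\theta_0$ by $2\epsilon$-trajectories at times $t\ge1$. Let $J(\theta)\in[0,\infty]$ be the infimum of $r(t)-at$ over the $3\epsilon$-trajectories from $\theta_0$ that end at $\theta$. Both $A$ and $J$ are Borel, because the trajectories of bounded duration form compact sets.

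Applying a slowly growing rotation during the last unit of time moves the endpoint of a trajectory to any point within a fixed small distance, and increases its error by at most $\epsilon$. It follows that $A$ has nonempty interior. By compactness, it also follows that $J$ is bounded on a neighborhood of $\overline A$.

Let $\nu$ be a smooth probability density on $SO(n)$, supported close to the identity. Choose the support so small that each rotation in it takes $\epsilon$-trajectories to $2\epsilon$-trajectories and changes each $c_i$ by at most $a/2$. Define

$$p_0(\theta)=\int\mathbf 1_A(R\theta)\,\nu(R)\,dR,\qquad v(\theta)=-\int J(R\theta)\,\nu(R)\,dR.$$

The function $p_0$ is smooth and not identically zero. If the support of $\nu$ is small enough, $v$ is finite and smooth near the support of $p_0$.

The set $A$ is forward invariant under $2\epsilon$-trajectories, so $p_0$ is nondecreasing along $\epsilon$-trajectories. Therefore $F_ip_0\ge\epsilon\|\nabla p_0\|$. By Sard's theorem, choose a regular value $s\in(0,\max p_0)$, and put $p=p_0-s$. Then $F_ip>0$ on $\{p=0\}$.

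Along any $3\epsilon$-trajectory, the increase of $J$ is at most the increase of $r(t)-at$. Apply this to the rotated integral curves of $F_i$ and average. We obtain $F_iv+c_i\ge a/2$ on $\{p\ge0\}$.

Finally, extend $v$ smoothly from a neighborhood of $\{p\ge0\}$ to the sphere. The conditions of Definition 3 are open in the $C^1$ topology, so $p$ and $v$ may be replaced by rational polynomials. ■

## REFERENCES

[1] M. Rinehart, M. Dahleh, and I. Kolmanovsky, "Value iteration and optimal control of (switched) homogeneous systems," manuscript.

[2] S. E. Tuna, "Optimal regulation of homogeneous systems," *Automatica*, vol. 41, 2005.

[3] L. Grüne, "Homogeneous state feedback stabilization of homogeneous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

[4] Y. Lu and W. Zhang, "On switching stabilizability for continuous-time switched linear systems," arXiv:1506.04194.

[5] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM J. Control Optim.*, vol. 55, no. 2, pp. 1179–1198, 2017.

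[6] C. P. Dettmann, R. M. Jungers, and P. Mason, "Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems," arXiv:2002.10369.

[7] "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

[8] L. Grüne, "Numerical stabilization of bilinear control systems," *SIAM J. Control Optim.*, vol. 34, 1996.

[9] F. Colonius and W. Kliemann, "The Lyapunov spectrum of families of time-varying matrices," *Trans. Amer. Math. Soc.*, vol. 348, 1996.

[10] F. Colonius and W. Kliemann, *The Dynamics of Control*. Boston, MA: Birkhäuser, 2000.

[11] T. Gayer, "Control sets and their boundaries under parameter variation," *J. Differential Equations*, vol. 201, 2004.

[12] A. A. Davydov, *Qualitative Theory of Control Systems*. Providence, RI: Amer. Math. Soc., 1994.

[13] C. Bonatti and S. Crovisier, "Récurrence et généricité," *Invent. Math.*, vol. 158, 2004.

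[14] H. J. Sussmann, "A general theorem on local controllability," *SIAM J. Control Optim.*, vol. 25, 1987.

[15] W. Liu, "An approximation algorithm for nonholonomic systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[16] F. Mazenc and L. Praly, "Adding integrations, saturated controls, and stabilization for feedforward systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[17] S. Ratschan, "Converse theorems for safety and barrier certificates," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[18] C. Lobry, "Une propriété générique des couples de champs de vecteurs," *Czechoslovak Math. J.*, vol. 22, 1972.

[19] M. Kuranishi, "On everywhere dense imbedding of free groups in Lie groups," *Nagoya Math. J.*, vol. 2, 1951.

[20] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.
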